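# LEXICOGRAPHICAL SEPARATION IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract**

We extend lexicographical separation from $R^n$ to Banach spaces, using operators whose rows are continuous functionals arranged in countably iterated sequences. An analytic, countably convex set can be separated in this way from a point if and only if the point is not a mean value of the set. Any two disjoint closed convex sets in a separable Banach space can be separated. In a reflexive space one sequence of rows suffices. In a Hilbert space such sets can also be separated by a surjective isometry, over a suitable linearly ordered index set. In a non-reflexive space no countable bound on the iteration suffices, and neither does any order of bounded Borel class. We give an application to surrogate duality.

## §0. Introduction

Martínez-Legaz and Singer [11], extending [10], proved that any two disjoint convex subsets of $R^n$ are separated, in the lexicographical order, by a linear operator, which can be taken to be an isometry. They deduced that a convex subset of $R^n$ contains the mean value of every integrable function with values in it ([11], theorem 4.2). In [12] they obtained surrogate duality theorems free of regularity assumptions. The purpose of this paper is to determine how much of this theory holds in Banach spaces, with continuous operators.

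In arbitrary linear spaces there is an algebraic theory, based on Zorn's lemma and on functionals which need not be continuous (see [9], [4], [17]). With continuous functionals, the finite-dimensional construction fails at its first row. Two disjoint closed convex sets may admit no separating hyperplane, even in Hilbert space [19], and in a separable non-reflexive space this can happen for bounded sets [8].

We shall therefore allow the rows to form a sequence with no most significant term, and we shall iterate this construction. The depth of the iteration is a countable ordinal, called the *height*. The resulting orders are partial, which cannot be avoided (remark 3.2). Our main results are the following.

a) For an analytic, countably convex set, separation from a point $x_0$ is *equivalent* to $x_0$ not being a mean value of the set (theorem 2.1). Thus, for these sets, the mean value theorem of [11] is the exact condition under which its separation theorem survives.

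b) Any two disjoint closed convex sets in a separable Banach space can be separated (theorem 3.1). Height 1 suffices in every reflexive space. In every non-reflexive space the necessary heights are unbounded, and no other choice of order helps: for each countable ordinal $\xi$ there are disjoint closed bounded convex sets $A,B$ such that no set of Borel class $\xi$ contains $B-A$ and misses $A-B$ (theorem 3.2).

c) Two disjoint closed convex sets in a Hilbert space are separated lexicographically by an isometry onto $\ell^2(I)$, for some linearly ordered set $I$ (theorem 3.3).

In §4 we extend the surrogate duality theorem for inequality constraints of [12] to separable or reflexive spaces and to arbitrary closed convex cones, for continuous convex constraints and lower semi-continuous quasi-convex objectives with a convex level set.

Our existence proofs adapt known ideas. Lemma 1.2 is the classical capacitability argument for analytic sets, in the convex form used by Preiss [14], [15]. The height 1 statements for reflexive spaces are elementary, and close to the sequential multiplier rules of Thibault [18], which use nets in general spaces. Transfinite iteration of weak* sequential limits goes back to Banach [1]. Ostrovskii [13] showed that, for convex sets, it has arbitrarily large countable length in the dual of every non-reflexive space. Related sets of high descriptive complexity occur in [16] and [6]. Sets containing their barycenters are studied in [3], and a duality between measures and lower limits of functions which are uniformly bounded below is given in [2].

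The main new steps are the two impossibility proofs, $3^\circ\Rightarrow1^\circ$ of theorem 2.1 and $5^\circ\Rightarrow1^\circ$ of theorem 3.2. Since an order sees only signs, no boundedness or convergence of the rows is available in them.

## §1. Preliminaries. Lexicographical operators

Throughout, $X$ and $Z$ are real Banach spaces and $N=\{1,2,\dots\}$. We write $\operatorname{co}$ and $\overline{\operatorname{co}}$ for the convex and the closed convex hull. Statements about the separation of an empty set hold vacuously.

Let $I$ be a linearly ordered set. For $y\in R^I$ we write $y>_L0$ if

$$\text{there is } i\in I \text{ with } y_i>0 \text{ and } y_j\ge 0 \text{ for all } j<i. \tag{1.1}$$

These vectors form a convex cone not containing $0$, and $y<_Ly'$ means $y'-y>_L0$. For finite or well-ordered $I$, this is the usual lexicographical order.

We define *lexicographical operators* $v$ on $X$, together with their heights and their positive cones $P(v)\subset X$, by recursion. A functional $f\in X^*$ is such an operator, of height $0$, and $P(f)=\{x\mid f(x)>0\}$. If $v_1,v_2,\dots$ are lexicographical operators, then so is $v=(v_n)$. Its height is $\sup_n(\text{height}(v_n)+1)$, and

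$$P(v)=\{x\in X\mid x\in P(v_n)\text{ for all but finitely many } n\}. \tag{1.2}$$

The *nodes* of $v$ are $v$ itself and, if $v=(v_n)$, the nodes of the $v_n$. There are countably many of them, and those of height $0$ are the *rows* of $v$. So $v$ is a continuous linear operator into a countable product of lines. We write $v(x)\prec v(x')$, or $v(x'-x)\succ0$, if $x'-x\in P(v)$. We say that $v$ *separates* $A$ from $B$ if $B-A\subset P(v)$.

For height 1, $v(x)\succ0$ implies $v(x)>_L0$, where $I=N$ carries the reversed order. The finite lexicographical order is also a case of height 1, since

$$(f_1(x),\dots,f_k(x))>_L0\iff \sum_{i=1}^k n^{k-i}f_i(x)>0\ \text{ for all large } n .$$

For a countable ordinal $\xi\ge1$, "of class $\xi$" will mean belonging to the Borel class $\Sigma^0_\xi$.

**Lemma 1.1.** a) *$P(v)$ is a convex cone not containing $0$. For each countable $\alpha$ there is a countable $\xi$ such that $P(v)$ is of class $\xi$ whenever $v$ has height $\le\alpha$.*

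b) *If $X$ is separable, $I$ is linearly ordered and $v=(f_i)_{i\in I}$ with $f_i\in X^*$, then $E=\{x\mid v(x)>_L0\}$ is an $F_\sigma$ set.*

*Proof.* a) follows from (1.2) by induction on the height.

b) The closed sets $F_i=\{x\mid f_j(x)\ge0\ (j<i)\}$ form a chain. The union of any subchain is $F_\sigma$. Indeed, countably many of its members cover a dense subset of the union, and either these members are cofinal, or some member contains them all and hence equals the union. Finally, with $O$ running over a countable base of $X$,

$$E=\bigcup_O\Big(O\cap\bigcup\{F_i\mid f_i>0\text{ on }O\}\Big).\qquad∎$$

A subset of $X$ is *analytic* if it is empty or a continuous image of $N^N$. Borel subsets of separable Banach spaces are analytic.

Let $K\subset Z$ be a closed convex cone and let $K^+=\{\lambda\in Z^*\mid\lambda\ge0\text{ on }K\}$. For a lexicographical operator $v$ on $Z$, we write $v\ge0$ if all its rows belong to $K^+$. A mapping $u:X\to Z$ is *convex* if $tu(x)+(1-t)u(y)-u(tx+(1-t)y)\in K$ for all $x,y\in X$ and $0\le t\le1$.

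**Lemma 1.2.** *Let $G\subset X$ be analytic and let $u:X\to Z$ be continuous and convex. Assume that $\overline{\operatorname{co}}\,C\cap u^{-1}(-K)=\emptyset$ for every compact $C\subset G$. Then there is a lexicographical operator $v\ge0$ on $Z$ such that*

$$v(u(y))\succ0\qquad(y\in G). \tag{1.3}$$

*Proof.* Let $\pi:N^N\to G$ be a continuous surjection. Call $S\subset N^N$ *good* if $u(\pi(S))\subset P(v)$ for some $v\ge0$. By (1.2), the union of an increasing sequence of good sets is good. For $s\in N^k$ put

$$S_s=\{\tau\in N^N\mid\tau_i\le s_i\ (i\le k)\}.$$

Then $S_s$ is the increasing union of the sets $S_{(s,n)}$. Hence, if $N^N$ is not good, there is $\sigma\in N^N$ such that no $S_{\sigma|k}$ is good.

The set $Q=\bigcap_kS_{\sigma|k}$ is compact, and so is $D=\overline{\operatorname{co}}\,\pi(Q)$. The set $u(D)+K$ is closed and convex, and it does not contain $0$. Thus some $\lambda\in Z^*$ has a positive infimum on it. Then $\lambda\in K^+$, and $\lambda\circ u\circ\pi>0$ on an open set $U\supset Q$.

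Any sequence $\tau^k\in S_{\sigma|k}$ has a subsequence converging to a point of $Q$. Hence $S_{\sigma|k}\subset U$ for some $k$. This $S_{\sigma|k}$ is good, a contradiction. ∎

We shall also use the following known results.

(F1) If $X$ is not reflexive, there are $\theta>0$ and sequences $(x_j)$, $(f_i)$ in the unit balls of $X$, $X^*$, such that $f_i(x_j)=\theta$ for $i\le j$ and $f_i(x_j)=0$ for $i>j$ (James [5]).

(F2) For a Polish space $W$ and a countable $\xi\geq 1$, there is a Borel set $\mathcal U\subset2^N\times W$ whose sections $\mathcal U_z$ are exactly the subsets of $W$ of class $\xi$ ([7], 22.3).

(F3) If $Y,W$ are Polish and $M\subset Y\times W$ is Borel, then $\{y\mid M_y\text{ is comeager in }W\}$ is Borel ([7], 16.1).

(F4) A *tree* is a set of finite sequences from $N$ which is closed under taking initial segments. It is *well-founded* if it has no infinite branch. In the Polish space of all trees, the set of well-founded trees is not analytic ([7], 27.1 and 14.11).

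## §2. Separation of a convex set from a point

We call $x_0$ a *mean value* of $G\subset X$ if $x_0=\int_0^1\varphi(t)\,dt$ for some Bochner integrable $\varphi:[0,1]\to G$. We call $G$ *countably convex* if it contains $\sum a_jy_j$ whenever $y_j\in G$, $a_j\ge0$, $\sum a_j=1$ and $\sum a_j\|y_j\|<\infty$. Closed convex sets are countably convex. So are all convex subsets of $R^n$, by [11], theorem 4.2.

**Theorem 2.1.** *Let $G$ be an analytic, countably convex subset of a Banach space $X$, and let $x_0\in X$. The following statements are equivalent:*

$1^\circ$. *$x_0$ is not a mean value of $G$.*

$2^\circ$. *$x_0\notin\overline{\operatorname{co}}\,C$ for every compact $C\subset G$.*

$3^\circ$. *There is a lexicographical operator $v$ on $X$ such that*

$$v(y)\prec v(x_0)\qquad(y\in G). \tag{2.1}$$

*Proof.* $1^\circ\Rightarrow2^\circ$. Each point of $\overline{\operatorname{co}}\,C$ is the barycenter of a Borel probability measure on $C$. Such a measure is the image of Lebesgue measure under a Borel mapping $[0,1]\to C$.

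$2^\circ\Rightarrow3^\circ$. Apply lemma 1.2 with $Z=X$, $K=\{0\}$ and $u(y)=x_0-y$.

$3^\circ\Rightarrow1^\circ$. Replacing $G$ by $x_0-G$, we may assume that $G\subset P(v)$. Suppose that $\varphi:\Omega=[0,1]\to G$ is integrable and $\int\varphi\,d\mu=0$, where $\mu$ is Lebesgue measure. We shall construct a point of $G$ outside $P(v)$.

A *configuration* is a finite sequence $c=((a_1,t_1),\dots,(a_k,t_k))$ with $a_i>0$ and $t_i\in\Omega$. For a scalar or vector function $g$ on $\Omega$ we put $g[c]=\sum a_ig(t_i)$. A property holds *for almost all $c$* if, for each $k$, it holds for all $(t_1,\dots,t_k)$ outside a null subset of $\Omega^k$ and all weights $a_i$.

*Step 1.* By induction on the height, we attach to each node $w$ of $v$ an integrable function $g_w:\Omega\to R$ such that

$$\int g_w\,d\mu\le0,\qquad\int g_w^-\,d\mu=1. \tag{2.2}$$

In particular, $\int g_w^+d\mu\le1$.

Let $w$ be a row, so that $\int w\circ\varphi\,d\mu=0$. If $w\circ\varphi=0$ a.e., put $g_w=-1$. Otherwise let $g_w$ be the positive multiple of $w\circ\varphi$ which satisfies (2.2). In both cases, for almost all $c$,

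$$g_w[c]<0\ \Rightarrow\ w(\varphi[c])\le0. \tag{2.3}$$

Now let $w=(w_n)$, and write $g_n=g_{w_n}$. There are two cases.

*Case (a): the sequence $(g_n^-)$ is not uniformly integrable.* Then there are $\delta>0$, an infinite set $J\subset N$ and measurable sets $\Omega_n\subset\{g_n<0\}$ such that

$$\mu(\Omega_n)\to0,\qquad\int_{\Omega_n}g_n\,d\mu\le-\delta\qquad(n\in J). \tag{2.4}$$

We put $g_w=-1$. Since $\|g_n\|_1\le2$, Fatou's lemma gives $\liminf_{n\in J}\sum_{i\le k}|g_n(t_i)|<\infty$ a.e. in $\Omega^k$. Thus, for almost all $c$,

$$\liminf_{n\in J}g_n[c]<\infty. \tag{2.5}$$

*Case (b): the sequence $(g_n^-)$ is uniformly integrable.* We shall choose $g_w$ so that, for almost all $c$,

$$g_w[c]<0\ \Rightarrow\ g_n[c]<0\ \text{ for infinitely many } n. \tag{2.6}$$

Passing to a subsequence, assume that for each rational $q$ the indicator functions $1_{\{g_n\le q\}}$ converge weakly in $L^2$ to some $\chi_q$. We may take $\chi_q(t)$ non-negative and non-decreasing in $q$ for all $t$. Put

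$$g(t)=\inf\{q\mid\chi_q(t)>0\}\in[-\infty,+\infty].$$

For rational $q_1,\dots,q_k$, the products $\prod_i1_{\{g_n\le q_i\}}(t_i)$ converge weakly in $L^2(\Omega^k)$ to $\prod_i\chi_{q_i}(t_i)$. By dominated convergence, this limit vanishes a.e. on the set where the products are eventually $0$. Hence, for almost all $(t_1,\dots,t_k)$ and all rational $q_i>g(t_i)$,

$$g_n(t_i)\le q_i\quad(i=1,\dots,k)\qquad\text{for infinitely many } n. \tag{2.7}$$

Next, $\chi_q=0$ on $\{g>q\}$, so $\mu\{g_n\le q<g\}\to0$ for each rational $q$. Fix $H>0$. For $\varepsilon,r>0$, the set $\{\min(g,H)-g_n>\varepsilon\}$ is covered by $\{g_n<-r\}$, which has measure $\le1/r$, and by the sets $\{g_n\le q<g\}$ with $q$ in a fixed finite set of rationals. Therefore

$$(\min(g,H)-g_n)^+\to0\quad\text{in measure}.$$

These functions are bounded by $H+g_n^-$, so they tend to $0$ in $L^1$. By (2.2) for the $g_n$, it follows that $\int\min(g^+,H)\,d\mu\le1$ and $\int\min(g,H)\,d\mu\le0$. Letting $H\to\infty$, we see that $g^+$ is integrable and that $-\infty\le\int g\,d\mu\le0$.

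By uniform integrability and $\int g_n^-d\mu=1$, there is a rational $\eta>0$ with $\mu\{g_n\le-\eta\}\ge\eta$ for all $n$. Thus $\chi_{-\eta}\ne0$, and $g<0$ on a set of positive measure.

If $\int g\,d\mu=-\infty$, replace $g$ by $\max(g,-r)$, with $r>0$ so large that the integral is still $\le0$. This preserves (2.7). Make $g$ finite by changing it on a null set, and put $g_w=g/\int g^-d\mu$. Then (2.2) holds. If $g_w[c]<0$, there are rationals $q_i>g(t_i)$ with $\sum a_iq_i<0$, so (2.7) yields (2.6).

*Step 2.* Let $E_k\subset\Omega^k$ be a Borel null set containing the exceptional sets in (2.3), (2.5) and (2.6), for all nodes. Call $c$ *generic* if $(t_1,\dots,t_k)\notin E_k$ and, for every $l>k$, the section of $E_l$ at $(t_1,\dots,t_k)$ is null. By Fubini's theorem, almost all configurations are generic, and so are almost all extensions of a generic configuration. Put $\rho=1+\|\varphi(\cdot)\|$.

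*Claim.* Let $c$ be generic and let $F$ be a finite set of nodes with $g_{w'}[c]<0$ $(w'\in F)$. Let $w=(w_n)\in F$, $m\in N$ and $\varepsilon>0$. Then there are $n\ge m$ and a generic extension $c'=(c,d)$ of $c$ such that

$$\rho[d]<\varepsilon,\qquad g_{w'}[c']<0\quad(w'\in F\cup\{w_n\}). \tag{2.8}$$

In case (b) we take $d$ empty and use (2.6).

In case (a), by (2.5) there is $L>0$ such that $g_n[c]<L$ for infinitely many $n\in J$. Put $M=L/\delta$. For a sufficiently large such $n\ge m$, (2.4) and the absolute continuity of the integral give

$$M\int_{\Omega_n}\rho\,d\mu<\varepsilon,\qquad g_{w'}[c]+M\int_{\Omega_n}g_{w'}\,d\mu<0\quad(w'\in F\cup\{w_n\}). \tag{2.9}$$

Let $d$ consist of $r$ independent points, uniformly distributed in $\Omega_n$, each with weight $M\mu(\Omega_n)/r$. By the law of large numbers, $h[d]\to M\int_{\Omega_n}h\,d\mu$ in probability as $r\to\infty$, for every integrable $h$. So, for large $r$, (2.8) holds with positive probability. Since $(c,d)$ is almost surely generic, the claim follows.

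*Step 3.* By (2.2), there is a generic $c_1=((1,t_1))$ with $g_v[c_1]<0$. Put $F_1=\{v\}$. If $v$ is a row, (2.3) already contradicts $\varphi(t_1)\in P(v)$.

Otherwise, apply the claim repeatedly, with $m=j$ and $\varepsilon=2^{-j}$ at the $j$-th stage, to obtain $c_{j+1}$ and $F_{j+1}=F_j\cup\{w_n\}$. Arrange that each node of positive height in $F_\infty=\bigcup_jF_j$ plays the role of $w$ infinitely often.

The $c_j$ are initial segments of a finite or infinite sequence $((a_i,t_i))$ with $\sum a_i\rho(t_i)<\infty$. Let

$$x=\sum_ia_i\varphi(t_i)=\lim_j\varphi[c_j].$$

We show, by induction on the height, that $x\notin P(w)$ for all $w\in F_\infty$. If $w$ is a row, then $w(\varphi[c_j])\le0$ for all large $j$, by (2.3), and so $w(x)\le0$. If $w=(w_n)$, then $w_n\in F_\infty$ for infinitely many $n$. For these $n$ we have $x\notin P(w_n)$, whence $x\notin P(w)$.

In particular, $x\notin P(v)$. But $x/\sum a_i\in G$, by countable convexity, and $P(v)$ is a cone containing $G$. This is a contradiction. ∎

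**Remark 2.1.** a) Countable convexity was used only for $3^\circ\Rightarrow1^\circ$, and analyticity only for $2^\circ\Rightarrow3^\circ$.

b) In every infinite-dimensional Banach space there is a bounded analytic convex set which cannot be separated from some outside point, at any height. Take a normalized basic sequence $(x_n)_{n\ge1}$ and put

$$\psi(t)=\sum_{n\ge1}2^{-n}t^{n-1}x_n\qquad(0\le t\le1).$$

Let $G$ consist of all countable convex combinations of points $\psi(t)$, and let $\bar x=\int_0^1\psi(t)\,dt$. Then $G$ is bounded, analytic and countably convex. We have $\bar x\notin G$, since no discrete measure on $[0,1]$ has the moments of Lebesgue measure. By theorem 2.1, $G$ cannot be separated from $\bar x$.

c) Countable convexity cannot be replaced by convexity in $3^\circ\Rightarrow1^\circ$. Choose polynomials $p_n$ with $\int_0^1p_n=0$ which are negative on $[0,1]\setminus(0,1/(n+1))$, and choose $f_n\in X^*$ with $f_n\circ\psi=p_n$. Then $v=(f_n)$ separates $\operatorname{co}\psi([0,1])$ from its mean value $\bar x$.

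## §3. Separation of two closed convex sets

**Theorem 3.1.** *For closed convex subsets $A,B$ of a separable Banach space $X$, the following statements are equivalent:*

$1^\circ$. *$A\cap B=\emptyset$.*

$2^\circ$. *There is a lexicographical operator $v$ on $X$ such that*

$$v(a)\prec v(b)\qquad(a\in A,\ b\in B). \tag{3.1}$$

*Proof.* If $1^\circ$ holds, apply lemma 1.2 to the closed convex set $A\times B\subset X\times X$, with $Z=X$, $K=\{0\}$ and $u(a,b)=b-a$. The converse holds because $0\notin P(v)$. ∎

We now determine when the height can be bounded.

**Theorem 3.2.** *For any Banach space $X$, the following statements are equivalent:*

$1^\circ$. *$X$ is reflexive.*

$2^\circ$. *Any two disjoint closed convex sets in $X$ are separated by an operator of height $1$.*

$3^\circ$. *For any disjoint closed bounded convex sets $A,B\subset X$, there are a linearly ordered set $I$ and a continuous linear operator $v:X\to R^I$ such that*

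$$v(a)<_Lv(b)\qquad(a\in A,\ b\in B). \tag{3.2}$$

$4^\circ$. *There is a countable $\alpha$ such that any two disjoint closed bounded convex sets in $X$ are separated by an operator of height $\le\alpha$.*

$5^\circ$. *There is a countable $\xi$ with the following property. Whenever $A,B$ are disjoint closed bounded convex subsets of a closed separable subspace $X_0\subset X$, there is a set $E$ of class $\xi$ in $X_0$ such that*

$$B-A\subset E,\qquad(A-B)\cap E=\emptyset. \tag{3.3}$$

*Proof.* $1^\circ\Rightarrow2^\circ$. Let $A_n,B_n$ be the intersections of $A,B$ with the closed ball of radius $n$. The convex set $B_n-A_n$ is weakly compact and does not contain $0$. So some $f_n\in X^*$ is positive on it, and $v=(f_n)$ satisfies (3.1).

The implications $2^\circ\Rightarrow3^\circ$ and $2^\circ\Rightarrow4^\circ$ are clear. The implications $3^\circ\Rightarrow5^\circ$ and $4^\circ\Rightarrow5^\circ$ follow from lemma 1.1, applied to the restriction of $v$ to $X_0$.

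$5^\circ\Rightarrow1^\circ$. Assume that $5^\circ$ holds and that $X$ is not reflexive. With the notation of (F1), define $J:\ell^1\to X$ by $Jp=\sum p_jx_j$, and let $X_0$ be the closure of its range. We have

$$f_i(Jp)=\theta\sum_{j\ge i}p_j\qquad(i\in N), \tag{3.4}$$

so $J$ is one-to-one.

We claim that $J$ maps closed subsets of the positive cone $\ell^1_+$ onto closed sets. Let $p^k\ge0$ and $Jp^k\to x$. By (3.4), the tails $\sum_{j\ge i}p^k_j$ converge, uniformly in $i$, to $\tau_i=f_i(x)/\theta$. Hence $\tau_i$ decreases to $0$. So $p_j=\tau_j-\tau_{j+1}$ defines $p\in\ell^1_+$, with $p^k\to p$ coordinatewise and $\|p^k\|\to\tau_1=\|p\|$. Consequently $p^k\to p$ in norm, which proves the claim.

Let $\Gamma$ be the set of all finite sequences from $N$, including the empty sequence $\emptyset$, and let $W=\ell^1(\Gamma)$. We identify $W^3$ with $\ell^1$ by a bijection of the index sets. For $w\in W$ and a tree $T\subset\Gamma$, put

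$$(\Lambda w)(t)=2\sum_nw(t,n)\quad(t\in\Gamma),\qquad S_Tw=w-1_T\cdot\Lambda w, \tag{3.5}$$

where $(t,n)$ is the sequence $t$ followed by $n$. The mapping $(T,w)\mapsto S_Tw\in W$ is continuous. Let

$$D=\{w\in W\mid w(\emptyset)\ge\tfrac12,\ \|w\|\le3\}.$$

The kernel of $S_T$ behaves as follows.

(i) *If $T$ is well-founded, then $S_T$ is one-to-one.* Indeed, let $S_Tw=0$. Then $w=0$ outside $T$, and each $t\in T$ with $w(t)\ne0$ has an extension $(t,n)$ with $w(t,n)\ne0$. So $w\ne0$ would produce an infinite branch of $T$.

(ii) *If $T$ has an infinite branch $\sigma$, then $S_T$ vanishes at an interior point of $D$.* Indeed, take $w_\sigma=\sum_{n\ge0}2^{-n}e_{\sigma|n}$, where the $e_t$ are the unit vectors. Then $S_Tw_\sigma=0$, $w_\sigma(\emptyset)=1$ and $\|w_\sigma\|=2$.

Now let $\Delta$ be the set of all $(p,q)\in W^2$ with $p,q\ge0$, $\|p\|+\|q\|\le3$ and $p(\emptyset)-q(\emptyset)\ge\frac12$. Put $r(p,q)=(p+q)+\Lambda(p+q)$, so that $|S_T(p-q)|\le r(p,q)$ on $\Delta$. Define

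$$A=\{J(p,q,r(p,q))\mid(p,q)\in\Delta\},$$

$$B_T=\{J(p,q,r(p,q)+S_T(p-q))\mid(p,q)\in\Delta\}. \tag{3.6}$$

These sets are images under $J$ of closed bounded convex subsets of $\ell^1_+$. Hence they are closed, bounded and convex. Taking $p=w^+$ and $q=w^-$, we obtain

$$J(0,0,S_Tw)\in B_T-A\qquad(w\in D). \tag{3.7}$$

Let $T$ be well-founded. Then $A\cap B_T=\emptyset$, by (i) and since $p\ne q$ on $\Delta$. Choose $E$ as in (3.3) for $A$ and $B_T$. The set $\{w\in W\mid J(0,0,w)\in E\}$ is of class $\xi$, so it is a section $\mathcal U_z$ of the set in (F2). By (3.7), every $w\in D$ satisfies

$$S_Tw\in\mathcal U_z,\qquad-S_Tw\notin\mathcal U_z. \tag{3.8}$$

Let $\mathcal Z$ be the set of all trees $T$ for which there is $z$ such that (3.8) holds on a comeager subset of the interior of $D$. By (F3), $\mathcal Z$ is analytic. We have just shown that it contains every well-founded tree.

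Suppose that some $T\in\mathcal Z$ has an infinite branch $\sigma$. Choose an open ball $U$ centered at $0$ such that $w_\sigma+U\subset D$. By Baire's theorem, there is $y\in U$ such that both $w_\sigma+y$ and $w_\sigma-y$ satisfy (3.8). Then, by (ii),

$$S_Ty=S_T(w_\sigma+y)\in\mathcal U_z,\qquad S_Ty=-S_T(w_\sigma-y)\notin\mathcal U_z,$$

which is impossible. Thus $\mathcal Z$ is exactly the set of well-founded trees, in contradiction with (F4). ∎

**Remark 3.1.** Statement $5^\circ$ does not refer to our particular orders. Let $Y$ be any topological vector space, and let $P\subset Y$ be of class $\xi$, with $P\cap(-P)=\emptyset$. If a continuous linear $v:X\to Y$ maps $B-A$ into $P$, then $E=X_0\cap v^{-1}(P)$ satisfies (3.3). Hence, in a non-reflexive space, no family of such orders of bounded Borel class separates all pairs of disjoint closed bounded convex sets. In this sense the transfinite heights in theorem 3.1 are necessary.

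In Hilbert space, the isometric form of [11], theorem 2.1, remains valid for closed sets.

**Theorem 3.3.** *Let $A,B$ be disjoint closed convex subsets of a Hilbert space $H$. Then there are a linearly ordered set $I$ and a linear isometry $v$ of $H$ onto $\ell^2(I)$ satisfying (3.2).*

*Proof.* As above, $C=B-A$ is the union of an increasing sequence of weakly compact convex sets $C_n$, and $0\notin C$.

We first choose orthonormal vectors $e_\beta$ by transfinite recursion. Let $H_\beta=\{e_\gamma\mid\gamma<\beta\}^\perp$. If some unit vector of $H_\beta$ is non-negative on $C\cap H_\beta$, take it as $e_\beta$. This process stops at some ordinal $\alpha$. Put $W=H_\alpha$. For $c\in C\setminus W$, the first non-zero number $\langle e_\beta,c\rangle$ is positive. So we are done if $W=\{0\}$.

Assume that $W\ne\{0\}$. Then no non-zero vector of $W$ is non-negative on $C'=C\cap W$; in particular, $C'\ne\emptyset$. We construct orthonormal vectors $f_1,f_2,\ldots\in W$ such that

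$$\langle f_n,c\rangle>0\quad(c\in C_n\cap W),\qquad\operatorname{span}\{f_1,\dots,f_n\}\cap C'=\emptyset. \tag{3.9}$$

Given $f_1,\dots,f_{n-1}$, let $W'$ be their orthogonal complement in $W$, and let $\pi$ be the orthogonal projection onto $W'$. Then $0\notin\pi(C')$, so $W'\ne\{0\}$. Since $\pi(C_n\cap W)$ is weakly compact and convex, the vectors of $W'$ which are positive on it contain a non-empty open cone $O$.

The convex cone $Q=\bigcup_{t>0}t\,\pi(C')$ does not contain $0$, and it is a countable union of weakly compact sets. If $Q$ had an interior point in $W'$, some non-zero vector of $W'$ would be non-negative on $Q$, hence on $C'$. Therefore $Q$ is meager in $W'$. So there is a unit vector $f_n\in O\setminus(Q\cup(-Q))$, and it satisfies (3.9).

Complete the $e_\beta$ and the $f_n$ to an orthonormal basis of $H$. Order this basis by placing first the $e_\beta$ in their natural order, then $\dots,f_3,f_2,f_1$, and then the remaining vectors in any order. Let $v$ be the corresponding coordinate mapping. We know that $v(c)>_L0$ for $c\in C\setminus W$. For $c\in C_n\cap W$, all $\langle e_\beta,c\rangle$ vanish and $\langle f_m,c\rangle>0$ for $m\ge n$. Thus (1.1) holds at the index of $f_n$. ∎

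**Remark 3.2.** The set $I$ cannot always be well-ordered. Let $M_1,M_2$ be closed subspaces of $\ell^2$ whose sum is dense and proper. Put $A=M_1$ and $B=y+M_2$, where $y\notin M_1+M_2$. Since $B-A$ is dense, no non-zero continuous functional is non-negative on it. So a separating operator cannot have a first non-zero row.

Nor can these sets be separated by two complementary convex sets with the Baire property. One of the two would be non-meager, hence, being convex, would have an interior point, and the Hahn–Banach theorem would give such a functional. Thus the separation by generalized half-spaces in [11], theorem 2.1, has no Borel analogue, even for closed affine subspaces of $\ell^2$.

## §4. Application to surrogate duality

Let $K\subset Z$ be a closed convex cone, possibly with empty interior. Let $u:X\to Z$ be continuous and convex, and let $G=u^{-1}(-K)$. For $h=(h_1,\dots,h_m):X\to R^m$ and $g_0\in G$, put

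$$A=\{y\in X\mid h(y)\le h(g_0),\ h(y)\ne h(g_0)\}. \tag{4.1}$$

The point $g_0$ is a *Pareto solution* on a set $G'\ni g_0$ if $G'\cap A=\emptyset$. For a lexicographical operator $v\ge0$ on $Z$, we define the surrogate constraint set

$$\Delta_{u,v}=\{y\in X\mid u(y)\notin P(v)\}. \tag{4.2}$$

It contains $G$, since all rows of $v$ are $\le0$ on $-K$. As the order is partial, it need not be convex. For $Z=R^k$ and the total lexicographical order, (4.2) is the set used in [12], §6.

**Theorem 4.1.** *Let $X$ be separable or reflexive. Assume that $h_1,\dots,h_m$ are lower semi-continuous and quasi-convex, and that the set (4.1) is convex. The following statements are equivalent:*

$1^\circ$. *$g_0$ is a Pareto solution on $G$.*

$2^\circ$. *There is a lexicographical operator $v\ge0$ on $Z$ such that $g_0$ is a Pareto solution on $\Delta_{u,v}$.*

*If $X$ is reflexive, $v$ can be taken of height $1$.*

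*Proof.* $2^\circ\Rightarrow1^\circ$ holds because $G\subset\Delta_{u,v}$.

$1^\circ\Rightarrow2^\circ$. We may assume that $A\ne\emptyset$. The set $A$ is the union of the closed bounded convex sets

$$\{y\mid h(y)\le h(g_0),\ h_i(y)\le h_i(g_0)-1/n,\ \|y\|\le n\}\qquad(1\le i\le m,\ n\in N).$$

Enumerate the non-empty ones as $F_1,F_2,\dots$, with repetitions allowed. Put $G_k=F_1\cup\dots\cup F_k$. Then $\operatorname{co}G_k\subset A$, so $\operatorname{co}G_k$ misses $G$. It is enough to find $v_k\ge0$ with $u(G_k)\subset P(v_k)$, since then $v=(v_k)$ satisfies $A\cap\Delta_{u,v}=\emptyset$.

Let $X$ be separable. For a compact $C\subset G_k$, the convex hull of the compact convex sets $\overline{\operatorname{co}}(C\cap F_j)\subset F_j$ $(j\le k)$ is compact. Hence $\overline{\operatorname{co}}\,C\subset\operatorname{co}G_k$, and lemma 1.2 provides $v_k$.

Let $X$ be reflexive, so that $D=\operatorname{co}G_k$ is weakly compact. Suppose that $u(y_j)+z_j\to0$, with $y_j\in D$ and $z_j\in K$. We may assume that $y_j\to y\in D$ weakly. For $\lambda\in K^+$, the function $\lambda\circ u$ is convex and continuous, so

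$$\lambda(u(y))\le\liminf_j\lambda(u(y_j))\le0.$$

Thus $u(y)\in-K$, which is impossible. Therefore $0$ is not in the closure of the convex set $u(D)+K$. So some $\lambda_k\in K^+$ is positive on $u(D)$, and we take $v_k=\lambda_k$. ∎

**Remark 4.1.** a) The set (4.1) is convex if the $h_i$ are convex, or if $m=1$ and $h$ is quasi-convex. No constraint qualification is involved.

b) No countable bound on the height is possible for all separable spaces. Let $A_1,A_2$ be disjoint closed convex subsets of a separable non-reflexive space $Z$. Take $X=Z\times Z$, $K=\{0\}$, $u(a,b)=b-a$ and $g_0=0$. Let $h=0$ on $A_1\times A_2$ and $h=1$ elsewhere. Then any $v$ as in $2^\circ$ separates $A_1$ from $A_2$, and theorem 3.2 applies.

## REFERENCES

[1] S. Banach, *Théorie des opérations linéaires*, Warszawa, 1932 (Annexe).

[2] D. Bartl and M. Kupper, A pointwise bipolar theorem, arXiv:1702.02490.

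[3] D. H. Fremlin and J. D. Pryce, Semiextremal sets and measure representations, Proc. London Math. Soc. 29:502–520 (1974).

[4] V. V. Gorokhovik, Characterizations of faces of convex sets in infinite-dimensional vector spaces, arXiv:2506.08742.

[5] R. C. James, Weak compactness and reflexivity, Israel J. Math. 2:101–119 (1964).

[6] R. Kaufman, Topics on analytic sets, Fund. Math. 139:215–229 (1991).

[7] A. S. Kechris, *Classical descriptive set theory*, Springer-Verlag, New York, 1995.

[8] V. Klee, Convex sets in linear spaces. II, Duke Math. J. 18:875–883 (1951).

[9] V. Klee, The structure of semispaces, Math. Scand. 4:54–64 (1956).

[10] J.-E. Martínez-Legaz, Exact quasiconvex conjugation, Z. Oper. Res. 27:257–266 (1983).

[11] J.-E. Martínez-Legaz and I. Singer, Lexicographical separation in $R^n$, Preprint INCREST 73/1985.

[12] J.-E. Martínez-Legaz and I. Singer, Surrogate duality for vector optimization, Preprint INCREST 73/1985.

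[13] M. I. Ostrovskii, Weak* closures and derived sets for convex sets in dual Banach spaces, arXiv:2112.04670.

[14] D. Preiss, The convex generation of convex Borel sets in Banach spaces, Mathematika 20:1–3 (1973).

[15] D. Preiss, A note on Rainwater's theorem, arXiv:2609.36306.

[16] J. Saint Raymond, Espaces à modèle séparable, Ann. Inst. Fourier 26(3):211–256 (1976).

[17] M. S. Scott, Convexity from order: a theory of faces and generalized separation, arXiv:2609.05775.

[18] L. Thibault, Sequential convex subdifferential calculus and sequential Lagrange multipliers, SIAM J. Control Optim. 35:1434–1444 (1997).

[19] J. W. Tukey, Some notes on the separation of convex sets, Portugal. Math. 3:95–102 (1942).
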